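# A Quantitative Adjustment Criterion for Sparse Nonlinear Causal Models with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The adjustment criterion says when controlling for covariates leaves no causal bias. We determine how large the bias of a continuous treatment can be when the criterion fails. We consider acyclic structural equations made of nonlinear terms with bounded slopes and additive Gaussian noise, and we assume bounded degrees and bounded total effects. The covariates may include confounders, mediators and colliders. For every finite $q$, the worst-case $L^q$ norm of the bias is the largest product of slopes over the minimal sets of terms that violate the criterion, up to multiplying each slope by a constant. The constants do not depend on the number of variables, the adjustment set or the curvature of the equations. The proof rests on an exact percolation representation of the bias. We show that linear path analysis can understate the worst case by an unbounded factor and can favor the wrong adjustment set.

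## 1 Introduction

In observational studies we often regress an outcome $Y$ on a continuous treatment $X$ and covariates $O$, and read the slope in $X$ as a causal effect. The adjustment criterion (Shpitser et al., 2010) tells us from the causal graph when this reading is safe. One faint edge is enough to make the criterion fail, and it may fail for every set of covariates that we can measure.

As an illustration, suppose we study the effect of exercise on blood pressure and have a record of visits to the doctor. A visit may lead both to more exercise and to medication, which is a reason to control for it. Visits also reflect both health awareness and hidden illness, so controlling for them links two otherwise unrelated causes. Either choice is biased, and the graph does not say which is worse.

Detommaso et al. (2021) proposed to settle such choices by computing the bias. Their formula covers confounding, overcontrol and selection in nonlinear models. It needs every structural equation, including those of the latent variables. Usually we know much less: which dependencies exist, and roughly how strong they can be. How much bias is compatible with this knowledge?

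We answer the question for models with additive Gaussian noise, bounded slopes, bounded degrees and bounded total effects. Call a minimal set of terms that violates the criterion on its own a *witness*. Let $w(\lambda)$ be the largest product of the slope bounds $\lambda$ over a witness. For $1\le q<\infty$ we prove

$$
w(c\lambda)\;\le\;\sup_{\text{models}}\|\text{bias}\|_{L^q}\;\le\;w(C\lambda),
$$

with $c$ and $C$ independent of the size of the graph.

### 1.1 Related Work

In linear models, biases can be computed by path analysis (Wright, 1934; Pearl, 2013). The sizes of confounding and collider bias have been compared in particular small graphs with linear or binary variables (Greenland, 2003; Ding & Miratrix, 2015; Nguyen et al., 2019). We treat nonlinear equations on graphs of any size.

Sensitivity analysis bounds the bias through summaries of hidden confounding given the covariates. Such bounds exist for linear regression (Cinelli & Hazlett, 2020), for average derivatives (Chernozhukov et al., 2022) and for dose-response curves (Dalal & Tchetgen Tchetgen, 2025; Zhang, 2026). We start from the strengths of the individual mechanisms in a full graph, and we allow post-treatment covariates.

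The closest general results are information-percolation inequalities. They bound dependence along directed paths (Evans & Schulman, 1999; Polyanskiy & Wu, 2017), or between independent variables given noisy observations (Abbe & Boix-Adserà, 2020; Polyanskiy & Wu, 2020). They rely on binary variables or on worst-case contraction coefficients. For a linear edge with Gaussian noise this coefficient equals one, however small the nonzero slope. Covariance bounds for continuous spins (Helffer & Sjöstrand, 1994; Menz, 2014) need convexity or uniform conditional Poincaré inequalities. Our posteriors can have widely separated modes even when all slopes are small (Appendix B).

Our proofs borrow several devices. We duplicate the system and swap clusters between the copies (Ginibre, 1970; van den Berg, 1993; Sheffield, 2005). We use auxiliary slice variables (Edwards & Sokal, 1988) and the splitting of a transition kernel (Nummelin, 1978). We also use the fact that a posterior draw has the prior law once the data are averaged out (Nishimori, 2001). What is new is a combination that preserves the directed graph for unbounded variables, together with a matching lower bound.

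### 1.2 Preliminaries

Let $\mathcal V$ be a finite set of real variables and $\mathcal T$ a finite set of *terms*. A term $t$ has a head $h(t)\in\mathcal V$, a nonempty set of inputs $I(t)\subset\mathcal V$, and a slope bound $\lambda_t>0$. For $S\subseteq\mathcal T$, the graph $\mathcal G_S$ on $\mathcal V$ has the edges $j\to h(t)$ for $t\in S$ and $j\in I(t)$. We assume that $\mathcal G_{\mathcal T}$ is acyclic, and we write $\lambda(S)=\prod_{t\in S}\lambda_t$. Every node counts among its own ancestors and descendants.

The class $\mathcal M(\lambda)$ consists of all structural causal models

$$
V_i=b_i+\sum_{t:\,h(t)=i}f_t(V_{I(t)})+U_i,\qquad |\partial_jf_t|\le\lambda_t\ \text{ for all } j\in I(t). \tag{1}
$$

Here the $b_i$ are constants, the $f_t$ are continuously differentiable, and the $U_i$ are independent standard Gaussians. Unit variance only fixes the scale of each variable. One term per equation allows arbitrary interactions between parents. With one single-input term per edge, we call the class *additive*.

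Fix a treatment $X$, an outcome $Y\ne X$ and a set $\mathcal O$ of other variables. We condition on $Z=(X,O)$ and write $z=(x,o)$. The remaining variables, including $Y$, form the *latent* set $\mathcal L$. Let $Y^x$ be the potential outcome. Following Detommaso et al. (2021), the causal bias is the regression slope minus the average partial effect on the treated:

$$
\mathcal B(z)=\partial_x\mathbb E[Y\mid z]-\mathbb E[\partial_xY^x\mid z].
$$

We study its worst case,

$$
\mathsf B_q(\lambda)=\sup_{\mathcal M(\lambda)}\|\mathcal B(Z)\|_q,
$$

where each norm is taken under the model's own law of $Z$. The standard Gaussian density is $\varphi$.

## 2 Characterization, representation and explicit bounds

This section (i) characterizes the worst-case bias, (ii) gives the representation behind the upper bound, and (iii) provides explicit constants in a special case.

### 2.1 A characterization of the worst-case bias

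A path from $X$ to $Y$ is *causal* if all its edges point towards $Y$. A graph violates the adjustment criterion if at least one of the following holds:

* **(a)** a node of $\mathcal O$ is a descendant of a node, other than $X$, on a causal path;
* **(b)** a non-causal path from $X$ to $Y$ is open given $\mathcal O$.

Adding edges preserves a violation.

**Definition 2.1.** A set $S\subseteq\mathcal T$ is *violating* if $\mathcal G_S$ violates the adjustment criterion. A *witness* is an inclusion-minimal violating set. We put

$$
w(\lambda)=\max_{\Gamma\text{ a witness}}\lambda(\Gamma),
$$

with $w=0$ if there is no witness.

**Example 1.** The running example of Detommaso et al. (2021) has the edge $X\to Y$, a latent confounder $V_1$, an observed mediator $V_3$ and an observed collider $V_5$. In the additive class its witnesses are

$$
X\leftarrow V_1\to Y,\qquad X\to V_3\to Y,\qquad X\to V_5\leftarrow Y,\qquad X\to Y\to V_5 .
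$$

If $V_5$ instead has a single term $f(X,Y)$, that term alone is a witness and replaces the last two.

**Assumption 2.2 (sparsity).** Each term has at most $d$ inputs. Each variable is the head of at most $d$ terms and an input of at most $d$ terms.

Let $\Lambda_{ij}$ be the sum of $\lambda_t$ over the terms with head $i$ and input $j$. Put $\Theta=\sum_{n\ge0}\Lambda^n$. Then $\Theta_{ij}$ bounds the total effect of $V_j$ on $V_i$.

**Assumption 2.3 (bounded total effects).** Every row sum and column sum of $\Theta$ is at most $\kappa$.

In particular $\kappa\ge1$ and $\lambda_t\le\kappa$. Individual slopes need not be small.

**Theorem 2.4.** *Suppose Assumptions 2.2 and 2.3 hold, and let $1\le q<\infty$. Then, for every choice of $X$, $Y$ and $\mathcal O$,*

$$
w(c\lambda/\kappa)\;\le\;\mathsf B_1(\lambda)\;\le\;\mathsf B_q(\lambda)\;\le\;w(C\lambda). \tag{2}
$$

*Here $c>0$ is an absolute constant, and $C$ is bounded by a fixed polynomial in $q$, $d$ and $\kappa$.*

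*Proof.* See Appendix A.1. ∎

**Corollary 2.5.** *Suppose Assumption 2.2 holds, every slope bound equals $\varepsilon$, and the smallest witness has $m$ terms. For $1\le q<\infty$ there are $c',C',\varepsilon_0>0$, depending only on $q$ and $d$, such that*

$$
(c'\varepsilon)^m\le\mathsf B_q(\lambda)\le(C'\varepsilon)^m\qquad\text{for all }\varepsilon\le\varepsilon_0 .
$$

*Proof.* If $\varepsilon\le1/(2d^2)$, the row and column sums of $\Lambda$ are at most $1/2$, so we may take $\kappa=2$. If also $C\varepsilon\le1$, a smallest witness attains $w(C\lambda)$. ∎

**Remark 2.6.** (i) The theorem fails for $q=\infty$, already with three variables; see Appendix B. (ii) Assumption 2.3 cannot be dropped. In the linear fork $X\leftarrow V\to Y$ with both slopes equal to $\varepsilon$, the bias is $\varepsilon^2v/(1+\varepsilon^2v)$, where $v=\operatorname{Var}(V)$. A long chain of unit slopes leading into $V$ pushes this towards one, while $w$ stays equal to $\varepsilon^2$.

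### 2.2 Representation of the bias by percolation

By subtracting from each variable its value at zero noise, we may assume that $b_i=0$ and $f_t(0)=0$.

A *term path* from $k_0$ is a sequence $\pi=(t_1,\dots,t_n)$ with heads $k_a=h(t_a)$ such that $k_{a-1}\in I(t_a)$. Its end is $k(\pi)=k_n$, and its derivative is $D_\pi=\prod_a\partial_{k_{a-1}}f_{t_a}$. Thus $|D_\pi|\le\lambda(\pi)$. For the empty path from $X$ we set $k(\emptyset)=X$ and $D_\emptyset=-1$.

Let $\Pi$ consist of the empty path and the term paths from $X$ that end at their first node in $\mathcal O$. Let $\Pi^*$ consist of the term paths from $X$ to $Y$ that meet $\mathcal O$. The next formula specializes the expression derived in Appendix A.4 of Detommaso et al. (2021).

**Proposition 2.7.** *In every model (1),*

$$
\mathcal B(z)=\sum_{\pi\in\Pi}\operatorname{Cov}\big(Y,\,U_{k(\pi)}D_\pi\mid z\big)-\sum_{\pi\in\Pi^*}\mathbb E[D_\pi\mid z]. \tag{3}
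$$

*Proof.* See Appendix A.2. ∎

The difficulty lies in the covariances, which depend on the whole posterior. For $\pi\in\Pi$ with end $k$, we have $U_k=z_k-\sum_{h(t)=k}f_t$. So $U_kD_\pi$ is a sum of at most $d+1$ *pieces* $g$, each with an associated set of terms $F$:

$$
g=z_kD_\pi,\quad F=\pi;\qquad\text{or}\qquad g=-f_tD_\pi,\quad F=\pi\cup\{t\},\quad h(t)=k .
$$

Given $z$, a piece depends only on the latent inputs of the terms in $F$.

**Theorem 2.8.** *Take a model (1) under Assumptions 2.2 and 2.3. Let $V'$ be a conditionally independent copy of $V$ given $Z$. On an extended probability space there is a random set $\Omega\subseteq\mathcal T$ with two properties.*

*(i) For every piece $g$ with term set $F$,*

$$
\operatorname{Cov}(Y,g\mid z)=\tfrac12\,\mathbb E\Big[(Y-Y')\big(g(V)-g(V')\big)\,\mathbf 1\{\Omega\cup F\text{ is violating}\}\,\Big|\,z\Big].
$$

*(ii) For every $S\subseteq\mathcal T$ and $1\le q<\infty$,*

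$$
\big\|\mathbb P(S\subseteq\Omega\mid V,V')\big\|_q\le C_1(q)^{|S|}\lambda(S),
$$

*where $C_1(q)\ge1$ is bounded by a fixed polynomial in $q$, $d$ and $\kappa$.*

*Proof.* See Appendix A.3. ∎

Intuitively, each term is switched on with probability at most of the order of its slope. Bias arises only when these terms, together with those already present in $g$, violate the criterion.

### 2.3 Explicit constants without sparsity

The constant in Theorem 2.4 is large. For additive models and covariates that are not affected by the treatment, a simpler swap gives explicit constants and needs neither assumption.

Let $N$ be the set of ancestors of $\{X,Y\}\cup\mathcal O$. For distinct $i,k\in N\cap\mathcal L$, put

$$
K_{ik}=\Lambda_{ik}+\Lambda_{ki}+\sum_{l\in N}\Lambda_{li}\Lambda_{lk}.
$$

For a sequence $P=(j_1,\dots,j_m)$ of distinct nodes in $N\cap\mathcal L$ with $j_m=Y$, put $K(P)=\Lambda_{Xj_1}\prod_{a<m}K_{j_aj_{a+1}}$.

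**Theorem 2.9.** *Take an additive model (1) in which $\mathcal O$ contains no descendant of $X$. Let $V'$ be a conditionally independent copy of $V$ given $Z$, and let $\tau$ be the spectral norm of $\Theta$. Then, for every $z$ and $1\le q<\infty$,*

$$
|\mathcal B(z)|\le\sum_PK(P)\,\mathbb E\Big[\prod_{j\in P}\tfrac12(V_j-V_j')^2\,\Big|\,z\Big],
\qquad
\|\mathcal B\|_q\le\sum_P\big((4q+2)\tau^2\big)^{|P|}K(P).
$$

*Proof.* See Appendix A.4. ∎

For the linear three-variable fork, the ratio of the two sides of the first bound tends to one as the slopes vanish. Unlike Theorem 2.4, the weights $K(P)$ do not shrink when a latent collider is only weakly linked to its observed descendant.

## 3 Examples

We apply Theorem 2.4 to small graphs. The classes are additive unless stated otherwise, and all slope bounds are at most one. The symbol $\asymp$ hides constants that depend only on $q<\infty$.

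### 3.1 The three types of bias

The table compares the three linear examples of Detommaso et al. (2021) with the worst case over nonlinear equations having the same slope bounds.

| Type | Edges and slopes | Linear bias | Order of $\mathsf B_q$ |
|---|---|---|---|
| Confounding, $\mathcal O=\emptyset$ | $V\to X$: $\alpha$, $X\to Y$: $\beta$, $V\to Y$: $\gamma$ | $\alpha\gamma/(1+\alpha^2)$ | $\alpha\gamma$ |
| Overcontrol, $\mathcal O=\{V\}$ | $X\to V$: $\alpha$, $X\to Y$: $\beta$, $V\to Y$: $\gamma$ | $-\alpha\gamma$ | $\alpha\gamma$ |
| Selection, $\mathcal O=\{V\}$ | $X\to Y$: $\alpha$, $X\to V$: $\beta$, $Y\to V$: $\gamma$ | $-\gamma(\beta+\alpha\gamma)/(1+\gamma^2)$ | $\gamma(\alpha+\beta)$ |

The linear model has the right order in the first two rows. In the third it need not. Without the edge $X\to V$, it gives order $\alpha\gamma^2$, while the worst case has order $\alpha\gamma$. Linear path tracing passes along $Y\to V$ twice, but a witness counts each term once.

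Interactions change the order as well. Take $X\leftarrow V_1\to M\leftarrow V_2\to Y$ with $\mathcal O=\{M\}$ and all slope bounds equal to $\varepsilon$. The worst case has order $\varepsilon^4$ if the equation of $M$ is additive, and order $\varepsilon^3$ if $V_1$ and $V_2$ may interact in it.

### 3.2 Choosing between two biased adjustment sets

Detommaso et al. (2021) ask whether to control for a mediator $V_2$ when a confounder $V_1$ is missing. Their graph has the edges $V_1\to X$, $X\to V_2$, $V_1\to V_2$ and $V_2\to Y$. Their particular equations have unbounded slopes and lie outside (1). With slope bounds $\alpha,\beta,\gamma,\delta$ on these edges, Theorem 2.4 gives

$$
\mathsf B_q\asymp\alpha\gamma\delta\quad\text{for }\mathcal O=\emptyset,\qquad\qquad
\mathsf B_q\asymp\beta\delta\quad\text{for }\mathcal O=\{V_2\}.
$$

Controlling for $V_2$ exactly when $\beta<\alpha\gamma$ therefore minimizes the worst case up to a constant factor. No functional form is needed.

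Linear analysis can get such a decision wrong. Take $X\leftarrow V_1\to M\leftarrow V_2\to Y$ with unit slope bounds and $M$ latent. Add a covariate $W$, with bound $\eta$ on $M\to W$ and bound $\varepsilon$ on both $W\to X$ and $W\to Y$. The theorem gives order $\varepsilon^2+\varepsilon\eta$ without adjustment, and order $\eta$ with adjustment for $W$.

In a linear model the adjusted bias is at most $|\operatorname{Cov}(V_1,V_2\mid W)|\le\eta^2$ in absolute value. The unadjusted bias can equal $\varepsilon^2/(1+\varepsilon^2)$. For $\eta=\varepsilon^{3/2}$ we obtain the following worst-case orders.

| | $\mathcal O=\emptyset$ | $\mathcal O=\{W\}$ |
|---|---|---|
| Linear models | $\varepsilon^2$ | at most $\varepsilon^3$ |
| Additive nonlinear models | $\varepsilon^2$ | $\varepsilon^{3/2}$ |

As $\varepsilon\to0$, the linear calculation favors adjustment by an unbounded factor. In the nonlinear class, adjustment is worse by an unbounded factor.

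## 4 Conclusion and future direction

For sparse Gaussian-noise models with bounded slopes and total effects, the strongest witness determines the worst-case $L^q$ bias up to a constant rescaling of the slopes. This holds for every finite $q$, every adjustment set and graphs of any size. The main theorem fixes orders of magnitude, and its constants are too large for numerical bounds. Natural next steps are to remove the sparsity assumption from Theorem 2.4, to allow non-additive noise, and to characterize the signed average $\mathbb E\,\mathcal B(Z)$, in which further cancellation is possible.

## A Proofs

### A.1 Proof of Theorem 2.4

The middle inequality in (2) is Jensen's. The upper bound uses Proposition 2.7 and Theorem 2.8, whose proofs do not depend on this section.

#### Upper bound

After centering, $|V_i|\le\sum_k\Theta_{ik}|U_k|$. Hence $\|V_i\|_{3q}\le\kappa\sqrt{3q}$, and the same holds for $V_i'$.

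Fix $\pi\in\Pi$ and one of its pieces $g$, with term set $F$. If $\Omega\cup F$ is violating, then $\Gamma\setminus F\subseteq\Omega$ for some witness $\Gamma$. Theorem 2.8, a union bound, and the inequalities of Jensen and Hölder give

$$
\|\operatorname{Cov}(Y,g\mid Z)\|_q\le2\|Y\|_{3q}\|g\|_{3q}\sum_\Gamma C_1(3q)^{|\Gamma|}\lambda(\Gamma\setminus F).
$$

For $g=z_kD_\pi$ we have $\|g\|_{3q}\le\kappa\sqrt{3q}\,\lambda(\pi)$, and $\lambda(\pi)\lambda(\Gamma\setminus F)=\lambda(\pi\cup\Gamma)$.

For $g=-f_tD_\pi$ we have $\|g\|_{3q}\le d\kappa\sqrt{3q}\,\lambda_t\lambda(\pi)$. The product $\lambda_t\lambda(\pi)\lambda(\Gamma\setminus F)$ equals $\lambda(\pi\cup\Gamma)$ if $t\in\Gamma\setminus\pi$, and $\lambda_t\lambda(\pi\cup\Gamma)$ otherwise. In both cases it is at most $\kappa\lambda(\pi\cup\Gamma)$.

A path $\pi\in\Pi^*$ is itself violating. It contains a witness $\Gamma$, for which $|D_\pi|\le\lambda(\pi\cup\Gamma)$. Summing in (3), we obtain

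$$
\|\mathcal B\|_q\le6qd(d+1)\kappa^3\sum_\Gamma C_1(3q)^{|\Gamma|}\lambda(\Gamma)\sum_\pi\lambda(\pi\setminus\Gamma),
$$

where $\pi$ runs over all term paths from $X$.

Fix $S=\pi\cap\Gamma$. Acyclicity determines the order in which $\pi$ visits $S$. The rest of $\pi$ consists of $|S|+1$ possibly empty term paths with prescribed starting nodes. The total weight of the term paths from a given node is a column sum of $\Theta$. The inner sum is therefore at most

$$
\sum_{S\subseteq\Gamma}\kappa^{|S|+1}=\kappa(1+\kappa)^{|\Gamma|}.
$$

Since witnesses are nonempty, $\|\mathcal B\|_q\le\sum_\Gamma C_2^{|\Gamma|}\lambda(\Gamma)$, with $C_2$ polynomial in $q,d,\kappa$.

Call two terms adjacent if they share a variable. A term has at most $\Delta=2d(d+1)$ neighbors. By minimality, a witness is connected and contains one of the at most $2d$ terms that involve $X$. A connected set of $m$ terms is the range of a walk of $2m-2$ steps from any of its members. So there are at most $\Delta^{2m}$ witnesses of size $m$. With $C=2\Delta^2C_2$ we conclude

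$$
\|\mathcal B\|_q\le\sum_{m\ge1}\Delta^{2m}(2\Delta^2)^{-m}\,w(C\lambda)=w(C\lambda).
$$

#### Lower bound

**Step 1: every violation contains a tree.** A *tail* is a directed path with at least one edge whose last node, and no other, lies in $\mathcal O$. We claim that a violating graph contains one of the following subgraphs. In each, the tails are mutually disjoint and meet the main path only at their starting nodes.

* **Type I.** A causal path that meets $\mathcal O$.
* **Type II.** A causal path that avoids $\mathcal O$, with a tail from one of its nodes $b\ne X$.
* **Type III.** A non-causal path whose non-colliders avoid $\mathcal O$, with a tail from each collider outside $\mathcal O$.

Suppose (a) holds. Either the causal path meets $\mathcal O$, or we obtain Type II by cutting the directed path to $\mathcal O$ at its first node in $\mathcal O$ and starting it at its last node on the causal path.

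Suppose (a) fails. Choose an open non-causal path with the fewest colliders, and choose a tail from each collider outside $\mathcal O$.

Assume that the tail from a collider $b$ returns to the path, for the first time at $k$. Replace the segment between $b$ and $k$ by this part of the tail. If $k$ is now a collider, it is an ancestor of $\mathcal O$. If $k$ is now an interior non-collider, it was one before. So the new path is open. It is non-causal, because it contains the ancestor $b\neq X$ of $\mathcal O$ and (a) fails. The node $b$ is no longer a collider. If $k$ has newly become one, the removed segment left $k$ by an outgoing edge. That segment then had an interior collider, since otherwise it would close a directed cycle. The number of colliders has dropped, a contradiction.

If two tails meet, route the path through the first node of one that lies on the other. This replaces at least two colliders by one and is again a contradiction. So we have Type III.

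**Step 2: the model.** Fix a witness $\Gamma$, and let $H\subseteq\mathcal G_\Gamma$ be such a tree, with $m$ edges. Assign each edge of $H$ to a term of $\Gamma$ that produces it. The assigned terms form a violating set, so they exhaust $\Gamma$. In-degrees in $H$ are at most two, so $m\le2|\Gamma|$.

Let $\ell(v)=\log(1+e^v)$ and $\mu_t=\min(\lambda_t,1/2)$. For $t\in\Gamma$ put

$$
f_t=\mu_t\,\ell\Big(\sum_{j:\ j\to h(t)\text{ assigned to }t}v_j\Big).
$$

Set all other terms and all intercepts to zero. This model lies in $\mathcal M(\lambda)$, and the variables outside $H$ are independent of those in $H$. We will use $0<\ell(v)\le1+|v|$, $0<\ell'<1$ and $\ell''>0$.

Below, $c$ denotes positive absolute constants. Since $\mu_t\ge\lambda_t/(2\kappa)$, it suffices to prove

$$
\mathbb E|\mathcal B(Z)|\ge c^m\mu(\Gamma). \tag{4}
$$

Two facts are used repeatedly. The joint density of the variables of $H$ is at least $c^m$ when all of them lie in $[-2,1]$. Every marginal density is at most one, since it is an average of products of values of $\varphi$.

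Let $z$ now list the conditioned variables in $H$. The event that all of them lie in $[-2,-1]$ has probability at least $c^m$. For Types II and III we fix such a $z$ and prove $|\mathcal B(z)|\ge c^m\mu(\Gamma)$.

**Step 3: the likelihood of a tail.** Let $k$ be an observed collider or a node on a tail. Let $n\ge0$ be the number of edges from $k$ to the observed end, and let $\nu_k$ be the product of their slopes $\mu_t$. If $k$ is observed, put $\psi_k(y)=-\log\varphi(z_k-y)$. Otherwise let $k'$ be the next node on the tail, reached with slope $\mu$, and put

$$
\chi_k(v)=\psi_{k'}(\mu\ell(v)),\qquad e^{-\psi_k(y)}=\int\varphi(v-y)\,e^{-\chi_k(v)}\,dv .
$$

Thus $e^{-\chi_k(v)}$ is the likelihood of the observed end given $V_k=v$. We claim

$$
\begin{aligned}
&0\le\psi_k'(y)\le2+y,\quad \psi_k''(y)\ge0 &&\text{for }y\ge0,\\
&e^{-\psi_k(y)}\ge c^{n+1},\quad \min\big(\psi_k'(y),\psi_k''(y)\big)\ge c^n\nu_k &&\text{for }0\le y\le3 .
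\end{aligned} \tag{5}
$$

For $n=0$ this follows from $z_k\in[-2,-1]$. Suppose it holds at $k'$. Then

$$
\chi_k'=\mu\ell'\,\psi_{k'}'(\mu\ell),\qquad \chi_k''\ge\mu\ell''\,\psi_{k'}'(\mu\ell).
$$

So $\chi_k$ is convex and nondecreasing, and $\chi_k'(v)\le(5+|v|)/4$. On $[-1,1]$, both derivatives are at least an absolute constant times $c^{n-1}\nu_k$.

Let $P_y$ be the law with density proportional to $\varphi(v-y)e^{-\chi_k(v)}$. Differentiation gives

$$
\psi_k'(y)=\mathbb E_{P_y}[\chi_k'(v)],\qquad \psi_k''(y)=\operatorname{Cov}_{P_y}\big(\chi_k'(v),v\big).
$$

Both are nonnegative. The law $P_y$ is stochastically below $\mathcal N(y,1)$, so $\psi_k'(y)\le(6+y)/4\le2+y$.

Next, $|\chi_k(v)-\chi_k(0)|\le5|v|/4+v^2/8$. For $y\in[0,3]$, it follows that $e^{\chi_k(0)-\psi_k(y)}$ lies between two positive absolute constants. It also follows that the density of $P_y$ on $[-1,1]$ is bounded below by an absolute constant. Write the covariance as $\frac12\iint(\chi_k'(v)-\chi_k'(v'))(v-v')\,dP_y\,dP_y$, and restrict the integrals to $[-1,1]$. Each step thus loses only a fixed factor besides $\mu$, which proves (5) for small enough $c$.

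**Step 4: Type I.** Here $Y$ is independent of $X$ given $O$. So $\mathcal B(z)=-\mathbb E[D_\pi\mid z]$, where $\pi$ is the causal path. Since $D_\pi>0$, we get $\mathbb E|\mathcal B|=\mathbb ED_\pi$. Restricting all variables to $[-2,1]$ gives (4).

**Step 5: Type II.** The tree has three branches at $b$: the upper path from $X$, the possibly empty lower path to $Y$, and the tail. They are independent given $V_b$ and $z$. Since $X$ is a root, (3) reduces to $\operatorname{Cov}(Y,U_kD_{\rm up}D_{\rm tail}\mid z)$, where $k$ is the end of the tail.

Differentiating the tail likelihood shows that $\mathbb E[U_kD_{\rm tail}\mid V_b=v,z]=-\chi_b'(v)$. Hence

$$
-\mathcal B(z)=\operatorname{Cov}\big(y(V_b),\,u(V_b)\chi_b'(V_b)\mid z\big),
$$

where $y(v)=\mathbb E[Y\mid V_b=v]$ and $u(v)=\mathbb E[D_{\rm up}\mid V_b=v,x]$.

The function $y$ is increasing. The function $u$ is positive and nondecreasing. Indeed, each kernel $\varphi(v'-\mu\ell(v))$ has a monotone likelihood ratio, so the upper chain is stochastically increasing in $V_b$, and $D_{\rm up}$ is increasing in every variable.

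Restricting the defining integrals to $[-2,1]$ gives, for $|v|\le1$,

$$
y'(v)\ge c^m\mu(\text{lower}),\qquad u(v)\ge c^m\mu(\text{upper}),\qquad p(v\mid z)\ge c^m .
$$

Step 3 gives $\chi_b''(v)\ge c^m\mu(\text{tail})$ on the same interval. Finally,

$$
-\mathcal B(z)\ge\iint_{v>v'}\big(y(v)-y(v')\big)\,u(v)\,\big(\chi_b'(v)-\chi_b'(v')\big)\,p(v\mid z)\,p(v'\mid z)\,dv\,dv' .
$$

Restricting to $v\in[\frac12,1]$ and $v'\in[-1,-\frac12]$ proves (4).

**Step 6: Type III.** Let $v_0=x,v_1,\dots,v_n$ be the values at the successive non-colliders of the main path, including its endpoints. Integrating out the latent colliders and tails gives

$$
p(v_1,\dots,v_n,z)=\prod_{a=0}^n\theta_a(v_a)\prod_{a=1}^nQ_a(v_{a-1},v_a).
$$

Here $\theta_a=\varphi$ at a root and $\theta_a=1$ otherwise. Up to the order of its arguments, each $Q_a$ has one of three forms.

| Link | $Q(u,v)$ | $\partial_u\partial_v\log Q$ |
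|---|---|---|
| Single edge | $\varphi(v-\mu\ell(u))$ | $\mu\ell'(u)$ |
| Collider $k$, two terms | $e^{-\psi_k(\mu\ell(u)+\tilde\mu\ell(v))}$ | $-\mu\tilde\mu\,\ell'(u)\ell'(v)\,\psi_k''$ |
| Collider $k$, one term | $e^{-\psi_k(\mu\ell(u+v))}$ | $-\mu\ell''\psi_k'-\mu^2(\ell')^2\psi_k''$ |

Let link $a$, including its tail, have $m_a$ edges and term set $S_a$. The sets $S_a$ partition $\Gamma$. By (5), each mixed derivative has a constant sign on $\mathbb R^2$. On $[-2,1]^2$ its absolute value is at least $c^{m_a}\mu(S_a)$, and $Q_a\ge c^{m_a}$ there.

The tree has no causal path. So $\mathcal B(z)$ is the posterior covariance of $v_n$ and $g(v_1)$, where $g(v)=\partial_x\log Q_1(x,v)$. Write this covariance with two independent copies, and sum over the two orderings of each pair $(v_a,v_a')$. This yields the composition formula (Karlin, 1968)

$$
\begin{aligned}
p(z)^2\mathcal B(z)=\theta_0(x)^2\int_{\{v_a>v_a'\ \forall a\ge1\}}&\big(g(v_1)-g(v_1')\big)(v_n-v_n')\,Q_1(x,v_1)Q_1(x,v_1')\\
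&\times\prod_{a=1}^n\theta_a(v_a)\theta_a(v_a')\prod_{a=2}^n\det\nolimits_a\;dv\,dv',
\end{aligned}
$$

where

$$
\det\nolimits_a=Q_a(v_{a-1},v_a)Q_a(v_{a-1}',v_a')-Q_a(v_{a-1},v_a')Q_a(v_{a-1}',v_a).
$$

The log ratio of the two products in $\det_a$ is the integral of the mixed derivative over a rectangle. Also $g$ is monotone. The integrand therefore has a constant sign.

Restrict to $v_a\in[\frac12,1]$ and $v_a'\in[-1,-\frac12]$. There $|g(v_1)-g(v_1')|\ge c^{m_1}\mu(S_1)$. The inequality $|A-B|\ge\min(A,B)\,|\log(A/B)|$ gives $|\det_a|\ge c^{3m_a}\mu(S_a)$. Since $p(z)\le1$ and $\sum_am_a=m$, we obtain (4). Maximizing over $\Gamma$ completes the proof. ∎

### A.2 Proof of Proposition 2.7

Hold the conditioned variables at $z$, and solve the latent equations as functions of the latent noise $u_{\mathcal L}$. For conditioned $k$, let $G_k(u_{\mathcal L},z)$ be the right side of its equation without $U_k$. The posterior density of $u_{\mathcal L}$ is proportional to

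$$
\prod_{i\in\mathcal L}\varphi(u_i)\prod_{k\notin\mathcal L}\varphi(z_k-G_k).
$$

The functions $Y(u_{\mathcal L},z)$ and $G_k$ are continuously differentiable and Lipschitz, so we may differentiate under the integral. Since $G_X$ does not depend on $x$,

$$
\partial_x\mathbb E[Y\mid z]=\mathbb E[\partial_xY(u_{\mathcal L},z)\mid z]+\operatorname{Cov}\Big(Y,\,-U_X+\sum_{k\in\mathcal O}U_k\,\partial_xG_k\,\Big|\,z\Big).
$$

By the chain rule, $\partial_xG_k$ sums $D_\pi$ over the paths in $\Pi$ that end at $k$. Likewise, $\partial_xY(u_{\mathcal L},z)$ sums over the term paths from $X$ to $Y$ that avoid $\mathcal O$, while $\partial_xY^x$ sums over all of them. Subtracting gives (3). ∎

### A.3 Proof of Theorem 2.8

**Step 1: give each term its own noise.** Let $e$ range over $\mathcal T\cup\mathcal V$, with the convention $h(i)=i$ for variables. Put $s=(d+1)^{-1/2}$. Using independent standard Gaussians $\zeta_e$, write

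$$
U_i=s\sum_{t:\,h(t)=i}\zeta_t+s_i\zeta_i ,
$$

where $s_i\in[s,1]$ makes the variance one. Define the *messages* $M_t=f_t/s+\zeta_t$. Then $V_i=s\sum_{h(t)=i}M_t+s_i\zeta_i$.

Let $\zeta'$ be a conditionally independent copy of $\zeta$ given $Z$, and let it generate $V'$. Marginally, $\zeta'$ is again standard Gaussian. Bold letters denote pairs in $\mathbb R^2$, such as $\mathbf V_i=(V_i,V_i')$. To *swap* a pair is to exchange its coordinates.

**Step 2: define $\Omega$.** Take unit exponentials $E_e$, independent of each other and of $(\zeta,\zeta')$. Put

$$
\rho_e=|\boldsymbol\zeta_e|,\qquad r_e=\sqrt{\rho_e^2+2E_e}.
$$

Set $R_i=\sqrt2\,|z_i|$ for conditioned variables, and define recursively

$$
R_i=\sum_j\Lambda_{ij}R_j+\sum_{e:\,h(e)=i}r_e\quad(i\in\mathcal L),\qquad\qquad a_t=\frac{\lambda_t}{s}\sum_{j\in I(t)}R_j .
$$

By induction, $|\mathbf V_i|\le R_i$ and $|\mathbf f_t|/s\le a_t$. These bounds depend only on $z$ and on $r=(r_e)_{e\in\mathcal T\cup\mathcal L}$. We set

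$$
\Omega=\{t:\ |\mathbf M_t|\ge r_t-a_t\}.
$$

**Step 3: the terms outside $\Omega$ disappear.** Fix $z$. Let $\mathbb Q$ be the law under which the pairs $\boldsymbol\zeta_e$, $e\in\mathcal T\cup\mathcal L$, are independent standard Gaussians in $\mathbb R^2$, with the conditioned variables held at $z$. The actual law given $Z=z$ has a density with respect to $\mathbb Q$ proportional to

$$
\prod_{i\notin\mathcal L}\varphi\Big(\frac{z_i-s\sum_{h(t)=i}M_t}{s_i}\Big)\,\varphi\Big(\frac{z_i-s\sum_{h(t)=i}M_t'}{s_i}\Big). \tag{6}
$$

Under $\mathbb Q$, the density of $(\boldsymbol\zeta_e,r_e)$ is $(2\pi)^{-1}r_e\exp(-r_e^2/2)\,\mathbf 1\{\rho_e<r_e\}$. Given $r$, the pairs $\boldsymbol\zeta_e$ are therefore independent and uniform on discs of radii $r_e$.

Generate the messages in topological order under $\mathbb Q(\cdot\mid r)$. Given everything earlier, $\mathbf M_t$ is uniform on the disc with center $\mathbf f_t/s$ and radius $r_t$. This disc contains the disc with center $0$ and radius $(r_t-a_t)_+$. So the event $t\notin\Omega$ has conditional probability $(1-a_t/r_t)_+^2$, *whatever the values of the inputs*.

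Conditioning on $\Omega$ thus replaces each message kernel by its normalized restriction, and does not reweight earlier variables. For $t\notin\Omega$, the new kernel is uniform on the small disc and ignores the inputs. For $t\in\Omega$, it is uniform on the large disc minus the small one. Each kernel is defined for all inputs with $|\mathbf v_j|\le R_j$, and is invariant when its output and all its inputs are swapped.

Now multiply by (6) and integrate out the messages. Given $(z,r,\Omega)$, the latent pairs have a density on $\prod_i\{|\mathbf v_i|\le R_i\}$ proportional to

$$
\prod_{i\in\mathcal L}k_i\big(\mathbf v_i\mid\mathbf v_{\mathrm{Pa}(i)}\big)\prod_{i\notin\mathcal L}L_i\big(\mathbf v_{\mathrm{Pa}(i)}\big). \tag{7}
$$

Here parents are taken in $\mathcal G_\Omega$, and each $k_i$ integrates to one in $\mathbf v_i$. Conditioned arguments equal $(z_j,z_j)$. So every factor is invariant when all its latent arguments are swapped.

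**Step 4: proof of (i).** We start from the identity

$$
\operatorname{Cov}(Y,g\mid z)=\tfrac12\mathbb E\big[(Y-Y')(g(V)-g(V'))\mid z\big].
$$

It suffices to show that the product has mean zero given $(z,r,\Omega)$ whenever $\mathcal H=\mathcal G_{\Omega\cup F}$ satisfies the adjustment criterion.

Let $N$ be the set of ancestors of $\{X,Y\}\cup\mathcal O$ in $\mathcal H$. Let $J$ be the set of latent inputs of $F$, so that $J\subseteq N$. Delete from $\mathcal H$ the first edge of every causal path, which gives the proper back-door graph of van der Zander et al. (2014). Only edges out of $X$ are deleted, so $N$ is unchanged. All remaining paths from $X$ to $Y$ are non-causal. Since (b) fails, $\mathcal O$ d-separates $X$ and $Y$ in the new graph.

Form its moral graph on $N$ by joining nodes with a common child and dropping directions. By the moralization criterion (Lauritzen et al., 1990), removing $\mathcal O$ leaves $X$ and $Y$ in different components.

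Every $j\in J$ lies in the component of $X$. If $\pi$ is empty, $j$ is a parent of $X$. Otherwise the first edge of $\pi$ has not been deleted, because its head is an ancestor of $\mathcal O$ and (a) fails. All nodes of $\pi$ before its end are then in the component of $X$. The node $j$ equals one of them or shares a child with one of them.

Integrate the nodes outside $N$ out of (7), in reverse topological order. The latent arguments of each remaining factor form a clique of the moral graph. Swapping all pairs in the component of $Y$ therefore preserves the density. It changes the sign of $Y-Y'$ and leaves $g(V)-g(V')$ unchanged. This proves (i).

**Step 5: the probability of $S\subseteq\Omega$.** Condition on $(\zeta,\zeta')$. If $t\in\Omega$, then $\rho_t\ge|\mathbf M_t|-a_t\ge r_t-2a_t$. The variables $r_e$ are now independent, with densities

$$
r\exp\big(-(r^2-\rho_e^2)/2\big)\,\mathbf 1\{r>\rho_e\}\le1+\rho_e .
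$$

Put $\xi_t=\mathbf 1\{r_t\le\rho_t+2a_t\}$ and $p_t=2a_t(1+\rho_t)$. Order $S=\{t_1,\dots,t_m\}$ by a topological order of the heads. Then $a_{t_k}$ is nondecreasing in every radius and does not depend on $r_{t_l}$ for $l\ge k$.

Fix all radii except $r_{t_k}$. As functions of this radius, $\xi_{t_k}$ is nonincreasing with mean at most $p_{t_k}$, and $\prod_{l>k}p_{t_l}$ is nondecreasing. The factors $p_{t_k}$ and $\xi_{t_l}$, $l<k$, are constant. Oppositely monotone functions of one variable have nonpositive covariance. We may therefore replace $\xi_{t_k}$ by $p_{t_k}$ for $k=m,\dots,1$ in turn, and get

$$
\mathbb P(S\subseteq\Omega\mid\zeta,\zeta')\le\mathbb E\Big[\prod_{t\in S}p_t\,\Big|\,\zeta,\zeta'\Big]. \tag{8}
$$

**Step 6: proof of (ii).** Let $m\ge1$, and put

$$
\eta_e=1+|\zeta_e|+|\zeta_e'|+\sqrt{2E_e},\qquad \bar R_i=\sum_e\Theta_{i,h(e)}\,\eta_e .
$$

The structural equations give $|\mathbf V_i|\le\bar R_i$. Hence $R_i\le\bar R_i$ for conditioned variables, and by induction for latent ones. The inequality of arithmetic and geometric means yields

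$$
\prod_{t\in S}p_t\le\lambda(S)\Big(\frac2s\Big)^m\Big(\frac{\Sigma}{2m}\Big)^{2m},\qquad
\Sigma=\sum_{t\in S}\Big(\eta_t+\sum_{j\in I(t)}\bar R_j\Big)=:\sum_ec_e\eta_e .
$$

Let $A=1+d(d+1)\kappa$. Sparsity and the column sums of $\Theta$ give $0\le c_e\le1+d\kappa\le A$. Sparsity and the row sums give $\sum_ec_e\le mA$.

Each of the three families $(|\zeta_e|)$, $(|\zeta_e'|)$ and $(\sqrt{2E_e})$ is i.i.d. For any one of them, say $(\omega_e)$, independence and Jensen's inequality give

$$
\mathbb E\exp\Big(3\sum_e\frac{c_e}{A}\,\omega_e\Big)\le\big(\mathbb E\exp(3\omega)\big)^m .
$$

Hölder's inequality across the three families then gives $\mathbb E\exp(\Sigma/A)\le C_0^m$, with an absolute constant $C_0\ge1$. This does not require $\zeta$ and $\zeta'$ to be independent.

Finally, apply $y^p\le p^p\exp(y)$ with $y=\Sigma/A$ and $p=2qm$. We obtain

$$
\Big\|\prod_{t\in S}p_t\Big\|_q\le\lambda(S)\big(2C_0\,q^2A^2\sqrt{d+1}\big)^m .
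$$

Together with (8) and Jensen's inequality, this proves (ii). ∎

### A.4 Proof of Theorem 2.9

Write $f_{ij}$ for the term on the edge $j\to i$. Since $\mathcal O$ contains no descendant of $X$, (3) becomes

$$
\mathcal B(z)=\sum_{j\in N\cap\mathcal L}\operatorname{Cov}\big(Y,f_{Xj}(V_j)\mid z\big).
$$

Up to a constant, the log density of the variables in $N$ is $-\frac12\sum_{l\in N}\big(v_l-\sum_jf_{lj}(v_j)\big)^2$. Expanding gives functions of one variable, and the products $v_lf_{lj}(v_j)$ and $-f_{li}(v_i)f_{lk}(v_k)$.

Condition on $z$ and on the unordered pairs $\{V_j,V_j'\}$ for $j\in N\cap\mathcal L$. Put $\sigma_j=\operatorname{sign}(V_j-V_j')$ and $\delta_j=|V_j-V_j'|/\sqrt2$. Apply to each product the identity

$$
ab+a'b'=\tfrac12(a+a')(b+b')+\tfrac12(a-a')(b-b').
$$

It shows that the law of the signs is proportional to $\exp\big(\sum_{i<k}J_{ik}\sigma_i\sigma_k\big)$, with $|J_{ik}|\le K_{ik}\delta_i\delta_k$.

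In such a zero-field Ising model, $|\mathbb E\,\sigma_j\sigma_Y|$ is at most its value for the couplings $|J_{ik}|$ (Ginibre, 1970). That value is at most the sum of $\prod\tanh|J_{ik}|$ over the self-avoiding paths from $j$ to $Y$ (Fisher, 1967). Moreover,

$$
\tfrac12(Y-Y')\big(f_{Xj}(V_j)-f_{Xj}(V_j')\big)
$$

equals $\sigma_j\sigma_Y$ times a number fixed by the conditioning, of absolute value at most $\Lambda_{Xj}\delta_j\delta_Y$. Since $\tanh y\le y$, each node of a path contributes the square of its $\delta$. Averaging proves the first bound.

For the second, fix $P$ with $m$ nodes and let $G^2=\sum_{j\in P}(V_j-\mathbb EV_j)^2$. Define $G'$ in the same way from $V'$. The Jacobian of $U\mapsto V$ is bounded entrywise in absolute value by $\Theta$, so $G$ is a $\tau$-Lipschitz function of $U$. The Gaussian Poincaré inequality gives $\|G\|_2^2\le m\tau^2$.

For a $\tau$-Lipschitz function of a standard Gaussian vector, $\|G\|_p^2\le\|G\|_2^2+(p-2)\tau^2$ for all $p\ge2$ (Aida & Stroock, 1994). Also $\prod_{j\in P}\delta_j^2\le\big((G^2+G'^2)/m\big)^m$, and $G'$ has the law of $G$. Hence

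$$
\Big\|\prod_{j\in P}\delta_j^2\Big\|_q\le\Big(\frac{2\|G\|_{2qm}^2}{m}\Big)^m\le\big((4q+2)\tau^2\big)^m .
$$

Jensen's inequality and summation over $P$ finish the proof. ∎

## B The bias has no pointwise bound

Take the fork $X\leftarrow V\to Y$, with $\mathcal O=\emptyset$ and both slope bounds equal to any $\varepsilon>0$. For $R>0$ let

$$
V=U_V,\qquad X=\varepsilon(V-R)_++U_X,\qquad Y=\varepsilon V+U_Y .
$$

Since $v-(v-R)_+$ is nondecreasing,

$$
\mathcal B(x)=\varepsilon^2\operatorname{Cov}\big(V,(V-R)_+\mid x\big)\ge\varepsilon^2\operatorname{Var}\big((V-R)_+\mid x\big).
$$

Up to a common factor, the posterior density is $\exp(-v^2/2)$ for $v\le R$. At $v=R+u$ with $u>0$, it is

$$
\exp\big(-R^2/2+(\varepsilon x-R)u-(1+\varepsilon^2)u^2/2\big).
$$

By continuity we can choose $x=x_R$ so that the two regions have equal mass. As $R\to\infty$, this forces $\varepsilon x_R-R\to\infty$. Hence $m_R=\mathbb E[V-R\mid V>R,\,x_R]\to\infty$, and

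$$
\mathcal B(x_R)\ge\varepsilon^2m_R^2/4\longrightarrow\infty .
$$

Smoothing the corner of $(v-R)_+$ keeps the slope bound and changes the covariance by an arbitrarily small amount. Since $\mathcal B$ is continuous in $x$, we conclude that $\mathsf B_\infty(\lambda)=\infty$. By Theorem 2.4, $\mathsf B_q(\lambda)\asymp\varepsilon^2$ for every finite $q$ and $\varepsilon\le1$.
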